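\documentclass[10pt,conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{defi}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ek}{\mathbf{e}_k}

\begin{document}

\title{When Is a Multicast Group Indexable? Information Freshness with Shared Updates, Lossy Links and Bernoulli Arrivals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
One broadcast of a status update often serves several clients, but Whittle index results for Age of Information (AoI) usually give each source a single client. We study a source with any number of clients, Bernoulli arrivals, a one-packet buffer and immediate feedback. Erasures are i.i.d.\ across slots and may be correlated across clients. We prove that this multidimensional arm is indexable for the weighted sum of the ages, under both the discounted and the average criterion. We then consider all costs that are Lov\'asz extensions of monotone set functions, which include the nonnegative combinations of order statistics. Such a cost makes the discounted arm indexable for all parameters if and only if it is concave. In particular, the largest age can fail to have an index with two clients. The proof numbers the link outcomes by transmission instead of by slot, which turns the causal policies into a lattice. Finally, for the long-run weighted average age, the index of a fresh packet is within a constant factor of a known single-client formula evaluated at the group's mean. The factor depends only on the ratio of the best to the worst link reliability, and not on the size of the group.
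\end{abstract}

\section{Introduction}

A position report or a grid measurement is rarely wanted by only one device. On a wireless downlink, all subscribers can listen to the same transmission, and each of them receives it or misses it. A scheduler that minimizes \emph{Age of Information} (AoI) must therefore decide whether to repeat a packet for the clients that missed it or to move on to another source.

For sources with one client, Whittle's index \cite{whittle} is a standard tool. Indexability and index formulas were obtained for periodic arrivals in \cite{kadota}, for random arrivals over reliable links in \cite{hsu,jiang}, and for nonlinear costs in \cite{tripathi}. Sun, Jiang, Zhou and Niu \cite{sun} combined Bernoulli arrivals, a buffer and an unreliable link. They derived an approximate index and left indexability open. General costs in that model were considered in \cite{tang}, and Zhou and Lin \cite{zhoulin} proved its indexability by a coupling argument. Ni\~no-Mora \cite{nino} recently treated the bufferless model with general costs under both criteria. Separately, the AoI of multicast has been analyzed for rules that stop after a prescribed number of receptions \cite{zhong,buyukates}.

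Our question comes from a remark in \cite{sun}: a client that follows several sources can be unpacked into virtual clients, so that the one-to-one model covers it. The opposite case cannot be unpacked. If one source has $K$ clients, a single action changes all $K$ ages, and the arm has $K+1$ state variables. \emph{Does such a group have a Whittle index, and does the formula of \cite{sun} say anything about it?} We know of no earlier answer for $K\ge2$ with unreliable links.

We show that the group is indexable for the weighted sum of the ages, and for every concave cost in a natural class (Theorem~\ref{th:index}). Its index is monotone in each state variable (Theorem~\ref{th:structure}). Every nonconcave cost in the class fails to be indexable for some discounted instance (Theorem~\ref{th:converse}). For the weighted average age and links of comparable quality, the formula of \cite{sun} is accurate up to a constant for fresh packets if the clients are pooled. Adding the indices of virtual clients can instead be wrong by a factor of order $K$ (Theorem~\ref{th:pooled}).

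The method combines two existing ideas. One is the stack model of bandit theory \cite{lattimore}, in which the $n$th use of an arm reveals its $n$th outcome. The other is Topkis's comparison of minimizers on a lattice \cite{topkis}. Related discrete convexity underlies Hajek's work on open-loop schedules \cite{hajek}. What is new here is that, in the stack model, the \emph{feedback} policies form a lattice on which the age cost is submodular. No value function has to be computed.

\section{System Model and Problem Formulation}

A base station (BS) serves several sources and transmits for at most one of them in each slot. We describe one source, whose clients are $[K]=\{1,\dots,K\}$. A packet arrives at the end of each slot with probability $\lambda\in(0,1]$, independently over time, and replaces the buffered packet. A transmission reaches a random set $\xi\subseteq[K]$, which the BS learns before the next slot. These sets are i.i.d.\ across slots and independent of the arrivals. Their law is arbitrary, except that $p_k=\Pr\{k\in\xi\}>0$. We write $q_k=1-p_k$.

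The state is $(a,d)$. Here $a\ge1$ is the age of the buffered packet, and client $k$ has age $a+d_k$. It is convenient to allow all real vectors $d\ge0$. Let $d^\xi$ be $d$ with the coordinates in $\xi$ set to zero, and let $\one$ be the all-one vector. The decision turns $d$ into $d'=d^\xi$ if the BS transmits, and into $d'=d$ otherwise. The slot then costs $g(a\one+d')$. The next state is $(1,a\one+d')$ with probability $\lambda$ and $(a+1,d')$ otherwise. For $K=1$ and $g(A)=A$ this is the model of \cite{sun}.

We consider group costs of the form
\begin{equation}\label{eq:cost}
g(A)=\int_0^\infty v(\{k:A_k>u\})\,du ,
\end{equation}
where $v$ is a nondecreasing set function with $v(\varnothing)=0$. Thus $v(S)$ is the penalty when exactly the clients in $S$ are stale. The function $g$ is the Lov\'asz extension of $v$. It is concave if and only if $v$ is \emph{supermodular} \cite{lovasz}, that is,
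\[
v(X)+v(Y)\le v(X\cup Y)+v(X\cap Y)\quad\text{for all }X,Y.
\]
The main example is the weighted sum $\sum_kw_kA_k$, for which $v(S)=\sum_{k\in S}w_k$. Another is $\sum_j c_jA_{(j)}$, where $A_{(1)}\le\dots\le A_{(K)}$ and $c_j\ge0$. It is concave exactly when $c_1\ge\dots\ge c_K$.

The network objective is the discounted or long-run average cost, summed over the sources.

\section{Index Policy Design}

\subsection{Whittle's Index}

Relaxing the constraint of one transmission per slot leaves one problem per source, with a charge $W\ge0$ for each transmission. This is equivalent to a subsidy $W$ for idling. For a discount factor $\beta\in(0,1)$, the value $V$ and the post-decision value $P$ satisfy
\begin{align}
P(a,d)&=g(a\one+d)+\beta\lambda V(1,a\one+d)\nonumber\\
&\quad+\beta(1-\lambda)V(a+1,d),\label{eq:P}\\
V(a,d)&=\min\{P(a,d),\,W+\E P(a,d^\xi)\}.\label{eq:V}
\end{align}
The advantage of transmitting is
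\[
\delta(a,d;W)=P(a,d)-\E P(a,d^\xi)-W .
\]

For the average criterion we use the vanishing-discount solution. Put $J_\beta=(1-\beta)V(1,0)$. Let $(J,h)$ be any pointwise cluster point of $(J_\beta,V-V(1,0))$ as $\beta\uparrow1$, taken jointly over all states and charges. Appendix~\ref{app:avg} shows that one exists. It satisfies \eqref{eq:P}--\eqref{eq:V} with $\beta=1$, with $h$ in place of $V$, and with $g-J$ in place of $g$. We define $\delta$ in the same way. Our results hold for every such cluster point.

\begin{defi}
A state is \emph{passive} if $\delta\le0$ and \emph{active} otherwise. The arm is \emph{indexable} if the passive set grows with $W$ and every state is passive for large $W$. The \emph{index} $W^*(a,d)$ is the infimum of the charges at which $(a,d)$ is passive.
\end{defi}

The index policy transmits for the source with the largest index.

\subsection{The Decoupled Model as a Lattice Problem}

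\begin{theorem}\label{th:index}
Let $v$ be supermodular. Under either criterion, $\delta(a,d;W)$ is nonincreasing in $W$ and nondecreasing in each $d_k$, and the arm is indexable.
\end{theorem}

Draw i.i.d.\ reception sets $\xi_1,\xi_2,\dots$ in advance, and let the $n$th \emph{transmission} use $\xi_n$, whenever it takes place. This leaves the law of the system unchanged under every policy. Write $\Xi(i,j]=\xi_{i+1}\cup\dots\cup\xi_j$.

We describe a policy by its \emph{schedule} $N$, where $N(t)$ is the number of transmissions in slots $0,\dots,t-1$. Let $N\vee N'$ and $N\wedge N'$ denote the pointwise maximum and minimum.

\begin{lemma}\label{lm:lattice}
If $N$ and $N'$ are schedules of causal policies, then so are $N\vee N'$ and $N\wedge N'$.
\end{lemma}
\begin{IEEEproof}
Both start at zero and have increments in $\{0,1\}$. Let $\mathcal G_{t,n}$ be generated by the arrivals before slot $t$, by $\xi_1,\dots,\xi_n$, and by any private randomness. We claim that a process with such increments is a causal schedule if and only if
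\begin{equation}\label{eq:causal}
\{N(t+1)>n\}\in\mathcal G_{t,n}\quad\text{for all }t,n\ge0 .
\end{equation}
For a causal policy, one can decide whether transmission $n+1$ occurs by slot $t$ by running the policy on these data. Conversely, \eqref{eq:causal} implies that on $\{N(t)=n\}$ the decision in slot $t$ depends only on data that the BS has seen. Condition \eqref{eq:causal} is preserved by unions and intersections of the events.
\end{IEEEproof}

Let $C_{a,d}(N)$ be the expected discounted age cost of $N$ from state $(a,d)$. The expected discounted number of transmissions is
\[
\nu(N)=(1-\beta)\sum_{t\ge0}\beta^t\,\E N(t+1).
\]
It is nondecreasing in $N$, and $\nu(N\vee N')+\nu(N\wedge N')=\nu(N)+\nu(N')$.

\begin{lemma}\label{lm:exchange}
Let $v$ be supermodular. Then
\[
C_{a,d}(N\vee N')+C_{a,d}(N\wedge N')\le C_{a,d}(N)+C_{a,d}(N').
\]
Moreover, if $d\le\tilde d$, then $C_{a,\tilde d}-C_{a,d}$ is nonincreasing in $N$.
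\end{lemma}
\begin{IEEEproof}
Fix the arrivals, the reception sets, a slot $t$ and a level $u$. Put $I=\{k:a+d_k+t>u\}$. The buffer only receives newer packets. Hence there is a $\tau\in\{0,\dots,t+1\}$, depending only on $a$, $t$, $u$ and the arrivals, with the following property. A packet sent in a slot $s\le t$ has age at most $u$ at time $t$ exactly when $s\ge\tau$. So the clients with age above $u$ after the decision in slot $t$ form the set
\begin{equation}\label{eq:stale}
I\setminus\Xi(N(\tau),N(t+1)] .
\end{equation}

Let $(i,j)=(N(\tau),N(t+1))$, and define $(i',j')$ from $N'$. If the two pairs are ordered coordinatewise, then $\vee$ and $\wedge$ only permute them. Otherwise we may assume $i<i'\le j'<j$. The two new schedules then give the stale sets
\[
X=I\setminus\Xi(i,j'],\qquad Y=I\setminus\Xi(i',j].
\]
We have $X\cap Y=I\setminus\Xi(i,j]$ and $X\cup Y\subseteq I\setminus\Xi(i',j']$. Supermodularity and monotonicity give
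\[
v(X)+v(Y)\le v(I\setminus\Xi(i,j])+v(I\setminus\Xi(i',j']).
\]
Integrating over $u$, summing over $t$ with weights $\beta^t$ and taking expectations proves the first claim.

For the second claim, note that $I=[K]$ if $u<a+t$, and that $\tau=0$ if $u\ge a+t$. Therefore
\begin{equation}\label{eq:decomp}
C_{a,d}=C_{a,0}+\int_0^\infty L_{\{k:d_k>u\}}\,du,
\end{equation}
where $L_S(N)=\E\sum_t\beta^t v(S\setminus\Xi(0,N(t+1)])$. For $S\subseteq\tilde S$, the difference $v(\tilde S\setminus Z)-v(S\setminus Z)$ is nonincreasing in $Z$, again by supermodularity and monotonicity. Thus $L_{\tilde S}-L_S$ is nonincreasing in $N$.
\end{IEEEproof}

We use Lemma~\ref{lm:exchange} in the following form. Let $\Phi=C_{a,d}+W\nu$ for any state and charge, and let $D_1,D_2$ be nonincreasing functions of the schedule. Then
\begin{multline}\label{eq:topkis}
(\Phi+D_1+D_2)(N\vee N')+\Phi(N\wedge N')\\
\le(\Phi+D_1)(N)+(\Phi+D_2)(N').
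\end{multline}

\begin{IEEEproof}[Proof of Theorem~\ref{th:index}]
Let $Q_1$ and $Q_0$ be the least discounted total costs among schedules that transmit and that idle in slot $0$, respectively. Then $\delta=Q_0-Q_1$. Fix $a$, and let $d\le\tilde d$ and $W\le W'$. Apply \eqref{eq:topkis} with $\Phi=C_{a,d}+W'\nu$, $D_1=0$ and
\[
D_2=C_{a,\tilde d}-C_{a,d}-(W'-W)\nu .
\]
Let $N$ transmit and $N'$ idle in slot $0$. Then $N\vee N'$ transmits and $N\wedge N'$ idles, and both are causal by Lemma~\ref{lm:lattice}. Taking infima over $N$ and $N'$ gives
\[
Q_1(\tilde d,W)+Q_0(d,W')\le Q_1(d,W')+Q_0(\tilde d,W).
\]
This says that $\delta(a,d;W')\le\delta(a,\tilde d;W)$. The inequality passes to the limit $\beta\uparrow1$.

Under discounting, $Q_1\ge W$, while $Q_0$ is at most the finite cost of never transmitting. So every state is passive for large $W$. Appendix~\ref{app:avg} proves the same for the average criterion.
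\end{IEEEproof}

The argument also covers groups that send few or no acknowledgements.

\begin{corollary}\label{cor:ext}
Let $v$ be supermodular. The discounted arm remains indexable, with observed histories as states, under any combination of the following changes.
\begin{enumerate}
\item The arrivals have any law that is independent of the links.
\item The BS learns only a report $y_n$ on $\xi_n$ before the next slot, where the pairs $(\xi_n,y_n)$ are i.i.d. The report may be partial, noisy or empty.
\item In \eqref{eq:cost}, $v$ is replaced by nondecreasing supermodular functions $v_u$ that depend on the level, with $v_u(\varnothing)=0$ and $v_u([K])$ polynomially bounded in $u$. This includes $\sum_kc_k(A_k)$ for nondecreasing penalties $c_k$ of polynomial growth.
\end{enumerate}
\end{corollary}
\begin{IEEEproof}
Lemma~\ref{lm:lattice} holds with $y_n$ in place of $\xi_n$. The first claim of Lemma~\ref{lm:exchange} was proved for each realization and each level separately. It therefore holds for any arrival law, for unobserved initial ages and for $v_u$. Now repeat the last proof with $\tilde d=d$.
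\end{IEEEproof}

We return to the model of Section II. The next result extends the threshold structure described in \cite{sun} to groups.

\begin{theorem}\label{th:structure}
Let $v$ be supermodular. Under either criterion, $\delta$ is nonincreasing in $a$. Hence $W^*(a,d)$ is nondecreasing in each $d_k$ and nonincreasing in $a$. Some optimal policy of the decoupled model sends each packet in a single, possibly empty, run of consecutive slots that starts when the packet becomes available.
\end{theorem}
\begin{IEEEproof}
It suffices to treat $\beta<1$. Let $d'\le d$ and $0\le b<b'$. By \eqref{eq:decomp}, $C_{1,b\one+d}=C_{1,d}+bL_{[K]}$. Apply \eqref{eq:topkis} at the state $(1,b\one+d')$ with $D_1=C_{1,d}-C_{1,d'}$ and $D_2=(b'-b)L_{[K]}$. It shows that
\begin{equation}\label{eq:shift}
V(1,b\one+d)-V(1,b\one+d')\ \text{ is nonincreasing in }b.
\end{equation}

Substitute $V=P-\delta^+$ for the last term of \eqref{eq:P}. This gives
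\begin{multline*}
\delta(a,d)=m(a,d)\\
+\beta(1-\lambda)\big[\E\delta^+(a+1,d^\xi)-\delta^-(a+1,d)\big],
\end{multline*}
where
\begin{multline*}
m(a,d)=\E[g(d)-g(d^\xi)]-(1-\beta(1-\lambda))W\\
+\beta\lambda\,\E[V(1,a\one+d)-V(1,a\one+d^\xi)].
\end{multline*}
By \eqref{eq:shift}, $m$ is nonincreasing in $a$.

Fix $d_0$. Let $\epsilon$ be the supremum of $(\delta(a+1,d)-\delta(a,d))^+$ over $a\ge1$ and $d\le d_0$. It is finite, since $-W\le\delta\le g(d_0)/(1-\beta)$ there. Put $x=\delta(a+2,d)$ and $y=\delta(a+1,d)$, and let $x_\xi,y_\xi$ be the same quantities at $d^\xi$. Then
\[
\delta(a+1,d)-\delta(a,d)\le\beta(1-\lambda)\E[x_\xi^+-y_\xi^++y^--x^-].
\]
If $y\ge0$, the bracket is at most $(x_\xi-y_\xi)^+\le\epsilon$. If $y<0$, then $x_\xi\le x$ by Theorem~\ref{th:index}, and the bracket is at most $x-y\le\epsilon$. Thus $\epsilon\le\beta(1-\lambda)\epsilon$, and so $\epsilon=0$.

Finally, consider the optimal policy that transmits exactly when $\delta>0$. Once it idles, it keeps idling until the next arrival.
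\end{IEEEproof}

\subsection{Concavity Is Necessary}

\begin{theorem}\label{th:converse}
Suppose that $v$ is not supermodular. For every $\lambda\in(0,1)$ there are independent links with $0<p_k<1$ and a discount factor $\beta<1$ for which the arm is not indexable.
\end{theorem}

The proof is in Appendix~\ref{app:converse}. With Theorem~\ref{th:index}, it shows that \emph{a cost of the form \eqref{eq:cost} makes the discounted arm indexable for all parameters if and only if it is concave}.

The failure occurs when one client is far behind and the buffered packet is old. At a lower charge the BS waits for a new packet, because it plans to refresh two clients with it. At a higher charge it abandons that plan and sends the old packet at once.

\subsection{A Pooled Approximate Index}

Now let $g(A)=\sum_kw_kA_k$, with $w_k>0$ and $\sum_kw_k=1$. Rescaling the weights rescales the index by the same factor. Define
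\begin{gather*}
\bar d=\sum_kw_kd_k,\qquad \frac1{\bar p}=\sum_k\frac{w_k}{p_k},\\
\Delta=\frac1\lambda+\frac{1-\bar p}{\bar p},\qquad \kappa=\frac{\max_kp_k}{\min_kp_k}.
\end{gather*}
For one client with reliability $\bar p$, the approximate index of \cite{sun} in state $(1,x)$ is
\[
\widehat W(x)=\bar p\left[\tfrac12x^2+\left(\Delta-\tfrac12\right)x\right].
\]
Put $\eta=1$ if the weights are equal and the law of $\xi$ is invariant under permutations of the clients. Put $\eta=1+\kappa$ otherwise.

\begin{theorem}\label{th:pooled}
Under the average criterion, the index of a fresh packet satisfies
\begin{equation}\label{eq:fresh}
\frac{\widehat W(\bar d)}{2+\kappa}\le W^*(1,d)\le8\eta^2\,\widehat W(\bar d).
\end{equation}
For every $a\ge1$, with $y=\bar d/[\kappa\eta(1+\lambda(a-1))]$,
\begin{equation}\label{eq:alla}
\max\Big\{\frac{\Delta\bar d}{\kappa},\frac{y^2}{6}\Big\}
\le\frac{W^*(a,d)}{\bar p}\le4\eta^2\bar d^{\,2}+2\eta\Delta\bar d .
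\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:pooled}. The constants do not depend on $K$, on $\lambda$, or on how small the $p_k$ are. The stationary mean of $\lambda a$ is one, so \eqref{eq:alla} also determines the order of the index at typical packet ages.

\section{Examples}

\emph{Pooling and unpacking.} Take $K$ clients with weights $1/K$ and independent links of equal reliability. Then \eqref{eq:fresh} places the index between $\widehat W(\bar d)/3$ and $8\widehat W(\bar d)$. Suppose that one client lags, so that $d=(Kx,0,\dots,0)$. Adding the approximate indices of $K$ virtual clients gives $\widehat W(Kx)/K$, which is asymptotic to $K\widehat W(x)$ as $x\to\infty$. The true index is at most $8\widehat W(x)$. Unpacking thus overstates the priority of the group by a factor that is asymptotically at least $K/8$.

\emph{Fairness.} For two clients, take $g=\max(A_1,A_2)+\alpha\min(A_1,A_2)$ with $\alpha\ge0$. The discounted arm is indexable for all parameters exactly when $\alpha\ge1$. Any extra weight on the worse-off client can therefore destroy the index. By Corollary~\ref{cor:ext}, one can penalize large ages and keep the index by using, for example, $A_1^2+A_2^2$.

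\emph{Quorums.} The $j$th smallest age in a group always has an index when $j=1$. For every $j\ge2$ there is a discounted instance in which it has none.

\section{Conclusions}

A source with many clients is an indexable arm for the weighted sum of the ages, whatever the correlation among its links within a slot. Among costs of the form \eqref{eq:cost}, concavity is exactly the condition that guarantees a discounted index. For the weighted average age and links of comparable quality, pooling the clients gives a closed-form index that is accurate up to a constant for fresh packets. We have not proved the converse under the average criterion, and we have not optimized the constants in Theorem~\ref{th:pooled}. Our results concern the index itself. Bounding the cost of the resulting index policy in a network of groups remains open.

\appendices

\section{The Average Criterion}\label{app:avg}

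Put $\bar v=v([K])$, and let $\|\cdot\|$ be the maximum norm. The function $g$ is nondecreasing, positively homogeneous and $\bar v$-Lipschitz. It also satisfies $g(A+b\one)=g(A)+b\bar v$.

\begin{lemma}\label{lm:bounds}
For every $\beta<1$,
\[
0\le V(a,d)-V(1,0)\le\big(W+\bar v(a+\|d\|)\big)\Big(\frac1\lambda+\sum_k\frac1{p_k}\Big).
\]
For every $\mu\in(0,1]$ there is a random vector $\tilde A$ with $\E\tilde A_k=1/\lambda-1+1/(p_k\mu)$ such that $J_\beta\le W\mu+\E g(\tilde A)$.
\end{lemma}
\begin{IEEEproof}
In this proof, couple the systems by giving them the same reception set in each slot. From $(1,0)$ one can imitate any policy for $(a,d)$ and have no larger ages. This gives the lower bound.

From $(a,d)$, transmit whenever an optimal policy for $(1,0)$ does. In addition, transmit in every slot from the first arrival until each client has received a new packet. This is completed within $1/\lambda+\sum_k1/p_k$ slots in expectation. Until then the extra cost per slot is at most $W+\bar v(a+\|d\|)$. Afterwards it is at most zero.

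For the last claim, transmit with probability $\mu$ in each slot, as in \cite{kadotamodiano}. Starting from $(1,0)$, the ages are dominated by their stationary version $\tilde A$. The stationary age of client $k$ is the time since its last reception, with mean $1/(p_k\mu)-1$, plus the age of the packet at that reception, with mean $1/\lambda$.
\end{IEEEproof}

By Lemma~\ref{lm:bounds} and Tychonoff's theorem, a cluster point $(J,h)$ exists. Each state has finitely many successors, so \eqref{eq:P}--\eqref{eq:V} pass to the limit. Since $h\ge0$, the usual argument \cite{sennott} shows that $J$ is the optimal average cost and that a policy attaining the minimum in \eqref{eq:V} is optimal.

For an age vector $A\ge0$, let $F(A)$ be the value of idling until the next arrival and acting optimally afterwards. It is the solution of linear growth of
\begin{equation}\label{eq:F}
F(A)=g(A)+\beta\lambda V(1,A)+\beta(1-\lambda)F(A+\one).
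\end{equation}
Its average-cost version has $\beta=1$, $h$ for $V$ and $g-J$ for $g$. By Lemma~\ref{lm:bounds}, that version is the limit of $F-V(1,0)$.

\begin{lemma}\label{lm:F}
We have $P(a,d)\le F(a\one+d)$, with equality if $(a+j,d)$ is passive for all $j\ge1$. In particular, equality holds for $d=0$. The function $x\mapsto F(x\one)$ is concave, and $F(\one)-F(0)=J_\beta$. The same statements hold for the average criterion, with $J$ for $J_\beta$.
\end{lemma}
\begin{IEEEproof}
Iterate \eqref{eq:P}, using $V\le P$, with equality at passive states. States with $d=0$ are passive, because $\delta=-W$ there. By \eqref{eq:decomp}, $V(1,x\one)$ is an infimum of affine functions of $x$, and this gives concavity. Finally $F(\one)=P(1,0)=V(1,0)$, so \eqref{eq:F} gives $F(0)=\beta F(\one)$. The average-cost statements follow in the same way.
\end{IEEEproof}

We can now complete the proof of Theorem~\ref{th:index}. Under the average criterion, monotonicity of $P$ and $F$ and Lemma~\ref{lm:F} give
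\begin{align*}
\delta(a,d;W)+W&\le P(a,d)-P(a,0)\\
&\le F((a+\|d\|)\one)-F(a\one)\le\|d\|J .
\end{align*}
Use Lemma~\ref{lm:bounds} with $g(A)\le\bar v\sum_kA_k$ and $1/\mu=1+\sqrt W$. It gives $J=O(1+\sqrt W)$. Hence $\delta<0$ for large $W$.

\section{Proof of Theorem \ref{th:converse}}\label{app:converse}

Since $v$ is not supermodular, there are a set $B$ and two clients outside it, say $1$ and $2$, with the following property. Writing $x(S)=v(B\cup S)-v(B)$, $x_1=x(\{1\})$, $x_2=x(\{2\})$ and $x_{12}=x(\{1,2\})$, we have
\[
\max(x_1,x_2)\le x_{12}<x_1+x_2 .
\]
In particular $x_1,x_2>0$. Fix $y_1,y_2$ with $x_{12}-x_1<y_1<y_2=x_2$. Then choose $\epsilon\in(0,1)$ and $p\in(0,1/2)$ so small that
\begin{equation}\label{eq:choice}
\frac{y_1}{\epsilon}>x_1,\quad
\frac{y_1+(1-\epsilon)x_1}{1+\epsilon}>x_{12},\quad
py_2<\frac{\epsilon(y_2-y_1)}4 .
\end{equation}
Take independent links with $p_1=\epsilon p$ and $p_2=p$. For now, set $p_k=0$ on $B$ and $p_k=1$ for all remaining clients.

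\emph{Step 1: large ages.} Consider the state $s_n$ with $a=n$, with $d_k=\lceil\gamma n\rceil$ on $B\cup\{1\}$, and with $d_k=0$ elsewhere. Let the charge be $W=\omega n/(1-\beta)$. Call a packet \emph{new} if it arrives after the start. In slot $t$, the age of a client is within $t+1$ of $0$, $n$ or $(1+\gamma)n$, according as it holds a new packet, the initially buffered packet, or neither.

Multiply all costs by $(1-\beta)/n$ and let $n\to\infty$. Since $g$ is homogeneous and Lipschitz, the cost converges, uniformly over policies, to the cost in a finite model. Up to an additive constant, one slot of that model costs:
\begin{itemize}
\item $\omega$, if the BS transmits;
\item $(1-\beta)x(S)$, where $S$ is the set of clients outside $B$ that have no new packet;
\item $c=(1-\beta)\gamma x_1$, if client $1$ has received nothing.
\end{itemize}
For each $\beta$, any $c>0$ can be obtained by choosing $\gamma$. It is enough to find $c$, $\beta$ and $\omega_1<\omega_2$ for which the initial state of the finite model has $\delta<0$ at $\omega_1$ and $\delta>0$ at $\omega_2$. We take $\omega_i=py_i$, and write $\omega=py$ for either of them.

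\emph{Step 2: values once a new packet is available.} Idling now leaves the state unchanged. So in each state it is optimal either to idle forever or to transmit until the state changes. A state that has been left is never revisited, so the values are given by a finite recursion. As $\beta\uparrow1$ with $c$ fixed, they converge to the values of the undiscounted recursion. In that recursion, idling forever costs $x(S)$ if client $1$ has received something, and costs $\infty$ otherwise.

Let $U_S$ be the limiting value when client $1$ has received something. By \eqref{eq:choice},
\[
U_{\{2\}}=\min(x_2,y)=y,\qquad U_{\{1\}}=\min(x_1,y/\epsilon)=x_1 .
\]
From $\{1,2\}$, transmitting until the state changes costs
\[
\frac{\omega+p_1q_2y+q_1p_2x_1}{1-q_1q_2}\ge\frac{y+(1-\epsilon)x_1}{1+\epsilon}>x_{12}.
\]
Hence $U_{\{1,2\}}=x_{12}$. Let $U_*(y)$ be the value for $S=[K]\setminus B$. One transmission serves every client of this set other than $1$ and $2$, so
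\begin{equation}\label{eq:Ustar}
x_{12}\le U_*(y)\le x_{12}+py .
\end{equation}

If no client has received a new packet and client $1$ has received nothing, the BS transmits until client $1$ succeeds. The value is
\[
U=\frac{\omega+cq_1}{p_1}+\pi y,\qquad
\pi=\frac{p_1q_2}{1-q_1q_2}\ge\frac\epsilon4 .
\]
Here $\pi$ is the probability that client $2$ has not succeeded by then.

\emph{Step 3: the initial state.} As $\beta\uparrow1$, the cost of idling until the next arrival tends to $I=c/\lambda+U$. The cost of transmitting once and then idling until the next arrival tends to $I'=\omega+p_1U_*+q_1I$.

Until a packet arrives or client $1$ succeeds, the state does not change. So, for $\beta$ close to one, $I'>I$ implies that idling solves the Bellman equation there, with $\delta<0$. Likewise, $I'<I$ implies that idling is not optimal, so $\delta>0$. We compute
\[
\frac{I'-I}{p_1}=\Psi(y)-c\Big(\frac1\lambda+\frac{q_1}{p_1}\Big),\qquad \Psi(y)=U_*(y)-\pi y .
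\]
By \eqref{eq:choice} and \eqref{eq:Ustar},
\[
\Psi(y_1)-\Psi(y_2)\ge\pi(y_2-y_1)-py_2>0 .
\]
Also $\Psi(y_1)\ge x_{12}-y_1>0$. Choose $c>0$ so that $c(1/\lambda+q_1/p_1)$ lies strictly between $\Psi(y_2)$ and $\Psi(y_1)$. Then choose $\beta$ close to one, and then $n$ large. The state $s_n$ has $\delta<0$ at the smaller charge and $\delta>0$ at the larger one.

With $\beta$, $n$ and the charges fixed, $\delta$ is continuous in the $p_k$. Indeed, finite-horizon values are continuous, and the discounted tails are uniformly small. We may therefore move all $p_k$ into $(0,1)$. The state $s_n$ is then reachable from $(1,0)$, and the arm is not indexable.\hfill$\blacksquare$

\section{Proof of Theorem \ref{th:pooled}}\label{app:pooled}

For the weighted sum, \eqref{eq:decomp} reads $C_{a,d}=C_{a,0}+\sum_kd_kL_{\{k\}}$. Thus $V(a,\cdot)$ is concave. For vectors $z,z'\ge0$, apply \eqref{eq:topkis} with $D_1=\sum_kz_kL_{\{k\}}$ and $D_2=\sum_kz'_kL_{\{k\}}$. This gives
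\begin{multline}\label{eq:DR}
V(a,d+z+z')-V(a,d+z')\\
\le V(a,d+z)-V(a,d).
\end{multline}
Both properties are inherited by $P(a,\cdot)$ and by $F$.

Let $\ek$ be the $k$th unit vector. For $\beta<1$, let $w_kT_k$ be the supremum of $[P(a,d+b\ek)-P(a,d)]/b$ over all $a$, $d$ and $b>0$. Clearly $T_k\le1/(1-\beta)$. By \eqref{eq:V}, $w_kT_k$ also bounds the slope of $V$ in $d_k$.

\begin{lemma}\label{lm:slope}
For every $k$, we have $p_kT_k\le\eta\bar pJ_\beta$.
\end{lemma}
\begin{IEEEproof}
By \eqref{eq:DR}, Lemma~\ref{lm:F} and concavity,
\begin{align*}
P(a,d+b\ek)-P(a,d)&\le P(a,b\ek)-P(a,0)\\
&\le F(a\one+b\ek)-F(a\one)\\
&\le b\,[F(\one)-F(\one-\ek)].
\end{align*}
By \eqref{eq:DR} and telescoping, the last brackets sum over $k$ to at most $F(\one)-F(0)$. Hence
\begin{equation}\label{eq:sumT}
\sum_kw_kT_k\le J_\beta .
\end{equation}
In the symmetric case all $T_k$ are equal, and the lemma follows with $\eta=1$.

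In general, fix $j\ne k$ and a post-decision state $(a,d)$ in slot $0$ with $d_j>0$. Follow a stationary optimal policy, and let $\rho\ge1$ be the first slot in which client $j$ receives a packet. The cost of the resulting schedule is affine in $d_j$, with slope $w_j\E\sum_{t<\rho}\beta^t$. This cost dominates $P$ and equals it at $d$. Decreasing $d_j$ slightly therefore shows that $\E\sum_{t<\rho}\beta^t\le T_j$.

Starting from $d+b\ek$, use the same schedule through slot $\rho$ and act optimally afterwards. Each slot before $\rho$ costs at most $bw_k$ more. The two post-decision states in slot $\rho$ agree unless client $k$ has received nothing. In that case they differ by $b\ek$, which costs at most $bw_kT_k$. This case requires that the first reception set meeting $\{j,k\}$ misses $k$, which has probability at most $p_j/(p_j+p_k)$. States with $d_j=0$ are covered by continuity. Therefore
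\[
T_k\le T_j+\frac{p_j}{p_j+p_k}T_k .
\]
It follows that $p_kT_k\le(p_j+p_k)T_j\le(1+\kappa)p_jT_j$, and this is trivially true for $j=k$ as well. Multiply by $w_j/p_j$, sum over $j$ and use \eqref{eq:sumT}.
\end{IEEEproof}

From here on we use the average criterion. By Lemma~\ref{lm:slope}, the slopes of $P$ and $h$ in $d_k$ are at most $w_k\eta\bar pJ/p_k$. Put $\theta=\sqrt{W/\bar p}$. Lemma~\ref{lm:bounds} with $1/\mu=1+\bar p\theta$ gives
\begin{equation}\label{eq:J}
J\le\Delta+2\theta .
\end{equation}

\emph{Upper bounds.} If $(a,d)$ is active, then
\[
W<P(a,d)-\E P(a,d^\xi)\le\eta\bar p\,\bar dJ .
\]
By \eqref{eq:J},
\[
\theta^2<\eta\bar d(\Delta+2\theta)\le\eta\bar d\Delta+\theta^2/2+2\eta^2\bar d^{\,2}.
\]
This gives the upper bound in \eqref{eq:alla}. Since $\Delta\ge1$, it implies the upper bound in \eqref{eq:fresh}.

\emph{Lower bounds.} Every schedule has $N(t+1)\le t+1$, so $L_{\{k\}}\ge w_k\sum_t\beta^tq_k^{t+1}$. Hence the slope of $h$ in $d_k$ is at least $w_kq_k/p_k$. By \eqref{eq:F},
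\begin{equation}\label{eq:minslope}
F(A+b\ek)-F(A)\ge bw_k\Delta_k,\qquad\Delta_k=\frac1\lambda+\frac{q_k}{p_k}.
\end{equation}
Note that $\sum_kw_k\Delta_k=\Delta$ and $p_k\Delta_k\ge\bar p\Delta/\kappa$.

Let $(a,d)$ be passive at charge $W$. By Theorems~\ref{th:index} and~\ref{th:structure}, so is every $(a',d')$ with $a'\ge a$ and $d'\le d$. Lemma~\ref{lm:F} then gives
\begin{equation}\label{eq:passive}
F(a\one+d)-\E F(a\one+d^\xi)\le W .
\end{equation}
Together with \eqref{eq:minslope}, this yields
\begin{equation}\label{eq:linear}
\theta^2\ge\Delta\bar d/\kappa .
\end{equation}

Suppose first that $a=1$. Then $h(1,d)=F(d+\one)$, and \eqref{eq:F} and \eqref{eq:minslope} give
\begin{equation}\label{eq:freshpassive}
J-\bar d=F(d+\one)-F(d)\ge\Delta .
\end{equation}
By \eqref{eq:J}, $\bar d\le2\theta$. With \eqref{eq:linear} we obtain $\bar d^{\,2}/2+\Delta\bar d\le(2+\kappa)\theta^2$. This holds at every charge at which the state is passive, which proves the lower bound in \eqref{eq:fresh}.

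For general $a$, we claim that $y\le J$. If $(1,a\one+d)$ is passive, this follows from \eqref{eq:freshpassive} applied to that state. Otherwise put $A_j=(a+j)\one+d$. By Theorem~\ref{th:index}, the state $(1,A_j)$ is active for every $j\ge0$. Hence
\[
h(1,A_j)=W+\E P(1,A_j^\xi)\ge W+\E h(1,A_j^\xi).
\]
The vector $(a+j)\one+d^\xi$ exceeds $A_j^\xi$ by $a+j$ on the coordinates in $\xi$, and agrees with it elsewhere. The slope bound on $h$ therefore gives
\[
h(1,A_j)-\E h(1,(a+j)\one+d^\xi)-W\ge-(a+j)\eta\bar pJ .
\]
Expand \eqref{eq:passive} by \eqref{eq:F}, and use $\sum_kp_kw_kd_k\ge\bar p\bar d/\kappa$. We get
\[
\sum_{j\ge0}(1-\lambda)^j\Big[\frac{\bar p\bar d}{\kappa}-\lambda(a+j)\eta\bar pJ\Big]\le0 .
\]
This is $\bar d\le\kappa\eta J(1+\lambda(a-1))$, which proves the claim.

Since $y\le\bar d/\kappa$, inequalities \eqref{eq:J} and \eqref{eq:linear} give
\[
y^2\le\Delta y+2\theta y\le\theta^2+2\theta y .
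\]
Thus $y\le(1+\sqrt2)\theta$, and so $\theta^2\ge y^2/6$. With \eqref{eq:linear}, this proves the lower bound in \eqref{eq:alla}.\hfill$\blacksquare$

\begin{thebibliography}{99}
\bibitem{whittle} P. Whittle, ``Restless bandits: Activity allocation in a changing world,'' \emph{J. Appl. Probab.}, vol. 25A, pp. 287--298, 1988.
\bibitem{kadota} I. Kadota, A. Sinha, E. Uysal-Biyikoglu, R. Singh, and E. Modiano, ``Scheduling policies for minimizing age of information in broadcast wireless networks,'' arXiv:1801.01803, 2018.
\bibitem{hsu} Y.-P. Hsu, ``Age of information: Whittle index for scheduling stochastic arrivals,'' arXiv:1801.03422, 2018.
\bibitem{jiang} Z. Jiang, B. Krishnamachari, S. Zhou, and Z. Niu, ``Can decentralized status update achieve universally near-optimal age-of-information in wireless multiaccess channels?'' arXiv:1803.08189, 2018.
\bibitem{tripathi} V. Tripathi and E. Modiano, ``A Whittle index approach to minimizing functions of age of information,'' arXiv:1908.10438, 2019.
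\bibitem{sun} J. Sun, Z. Jiang, S. Zhou, and Z. Niu, ``Optimizing information freshness in broadcast network with unreliable links and random arrivals: An approximate index policy,'' arXiv:1903.03723, 2019.
\bibitem{tang} Z. Tang, Z. Sun, N. Yang, and X. Zhou, ``Whittle index based scheduling policy for minimizing the cost of age of information,'' arXiv:2109.05869, 2021.
\bibitem{zhoulin} S. Zhou and X. Lin, ``An easier-to-verify sufficient condition for Whittle indexability and application to AoI minimization,'' in \emph{Proc. IEEE INFOCOM}, 2024.
\bibitem{nino} J. Ni\~no-Mora, ``Age of information cost minimization with no buffers, random arrivals and unreliable channels: A PCL-indexability analysis,'' arXiv:2601.13130, 2026.
\bibitem{zhong} J. Zhong, E. Soljanin, and R. D. Yates, ``Status updates through multicast networks,'' in \emph{Proc. Allerton Conf.}, 2017.
\bibitem{buyukates} B. Buyukates, A. Soysal, and S. Ulukus, ``Age of information in multihop multicast networks,'' arXiv:1812.10455, 2018.
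\bibitem{lattimore} T. Lattimore and C. Szepesv\'ari, \emph{Bandit Algorithms}. Cambridge Univ. Press, 2020.
\bibitem{topkis} D. M. Topkis, ``Minimizing a submodular function on a lattice,'' \emph{Oper. Res.}, vol. 26, no. 2, pp. 305--321, 1978.
\bibitem{hajek} B. Hajek, ``Extremal splittings of point processes,'' \emph{Math. Oper. Res.}, vol. 10, no. 4, pp. 543--556, 1985.
\bibitem{lovasz} L. Lov\'asz, ``Submodular functions and convexity,'' in \emph{Mathematical Programming: The State of the Art}. Springer, 1983, pp. 235--257.
\bibitem{kadotamodiano} I. Kadota and E. Modiano, ``Minimizing the age of information in wireless networks with stochastic arrivals,'' in \emph{Proc. ACM MobiHoc}, 2019, arXiv:1905.07020.
\bibitem{sennott} L. I. Sennott, ``Average cost optimal stationary policies in infinite state Markov decision processes with unbounded costs,'' \emph{Oper. Res.}, vol. 37, no. 4, pp. 626--633, 1989.
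\end{thebibliography}

\end{document}
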